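# Nonconvex Optimization in a Ball: A Folding Theorem and the Exact Cost of Variance Reduction on Compact Sets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine what a compactness assumption is worth when searching for stationary points in high dimension. Analyses of trust-region and variance-reduced methods, including that of TR-SVR [1], often assume that the iterates or a sublevel set lie in a fixed compact set. The standard lower bounds for these methods violate this assumption: their hard functions spread out without limit as the tolerance shrinks or the number of components grows. This leaves room for polynomially faster methods on compact problems.

Our main result is a folding theorem. It converts a bounded smooth objective on $\mathbb R^d$ into one that equals a known quadratic outside a ball of constant radius. The conversion commutes with averaging, costs one query per query, and changes smoothness and accuracy by constant factors. It follows that, for every order of smoothness and of the oracle, finding a stationary point below the initial value is as hard in the unit ball as on the whole space (Theorem 5.5).

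We then obtain the exact complexity of finite sums on compact sets. Suppose there are $N$ components with $L$-Lipschitz gradients, the gradient variance is at most $\sigma^2$, the initial gap is at most $\Gamma$, and the initial sublevel set has radius at most $R$. Reaching $\|\nabla f\|\le\epsilon$ takes

$$
\Theta\left(\min\Big\{N,\frac{\sigma^2}{\epsilon^2}\Big\}+\min\Big\{\sqrt N,\frac{\sigma}{\epsilon},\frac{LR}{\epsilon}\Big\}\frac{L\Gamma}{\epsilon^2}\right)\tag{1}
$$

component queries (Theorem 5.7). Thus the only benefit of compactness is to cap the effective noise at $LR$. A trust-region method without function values attains (1).

The lower bounds hold for all randomized algorithms, even with access to derivatives of every order. The table compares them with what the classical instances give once shortened to fit a fixed ball. Additive terms are omitted.

| Problem in a fixed ball | Classical instances | This paper (tight) |
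|---|---|---|
| Finite sum, Lipschitz gradients, $N\le\epsilon^{-2}$ | $\epsilon^{-2}$ | $\sqrt N\epsilon^{-2}$ |
| Stochastic problem, smooth samples | $\epsilon^{-2}$ | $\epsilon^{-3}$ |
| One function, Lipschitz Hessian | $\epsilon^{-1}$ | $\epsilon^{-3/2}$ |
| One function, Lipschitz $p$th derivative | $\epsilon^{-2/p}$ | $\epsilon^{-(p+1)/p}$ |

## 2 Literature Review

Zheng [1] combined the SVRG estimator [2] with a trust-region step of the kind studied by Curtis and Shi [3], assuming that the iterates stay in a compact set. Fang, Zheng and Lavaei [4] proved an $O(N+N^{2/3}\epsilon^{-2})$ bound for this approach. Recursive and nested estimators [5, 6, 7] give $O(N+\sqrt N\epsilon^{-2})$ for finite sums and $O(\epsilon^{-3})$ for stochastic problems. With Lipschitz $p$th derivatives, $O(\epsilon^{-(p+1)/p})$ exact queries suffice [8]. Shen et al. [9] treat second-order trust-region methods for finite sums.

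On $\mathbb R^d$, matching lower bounds are due to Carmon et al. [10] for exact oracles and Arjevani et al. [11] for stochastic ones. For finite sums they are due to Fang et al. [6] under mean-squared smoothness, Peng, Tang and Jia [12] under individual smoothness, and Wu et al. [13] at higher orders. Zhang et al. [14] prove the $\epsilon^{-7/4}$ bound for randomized first-order methods under Lipschitz Hessians.

The classical constructions are chains of orthogonal links, and $T$ links of length $\ell$ end at distance $\ell\sqrt T$. This distance is of order $N^{1/4}$ in [6], $\epsilon^{-1/2}$ in the mean-squared smooth instance of [11], and $\epsilon^{-(p-1)/(2p)}$ in [10]. The distance-based bound in [10] plants a hidden global minimizer near the start, but keeps the long chain and its large sublevel set.

In fixed dimension, compactness does help. In the plane the complexity is $\Theta(\epsilon^{-1})$ without constraints and $\Theta(\epsilon^{-1/2})$ on a square [15, 16]. Hollender and Zampetakis [16] also give an obstruction to reducing unconstrained problems to constrained ones when every KKT point must yield a solution. Our reduction avoids it through either of two side conditions.

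We know of no earlier result that closes the gaps in the table. The closest idea is to wind a long discrete path through a cube, as Hirsch, Papadimitriou and Vavasis [17] and Rubinstein [18] do for fixed points. We wind up an entire high-dimensional ball and carry an arbitrary objective along with it. The construction uses the random Fourier features of Rahimi and Recht [19] and a perturbation in the spirit of Ekeland's principle [20].

## 3 Algorithm

### 3.1 Problem Description

The problem is

$$
\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),
$$

with the origin as starting point. A point is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$.

A query $(i,x)$ returns the value and all existing derivatives of $f_i$ at $x$. Algorithms may be randomized and may choose both $i$ and $x$ adaptively. The *complexity* of a class is the least query budget with which some algorithm outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance, in every dimension. Drawing $i$ at random is one permitted strategy, so our lower bounds also cover stochastic oracles.

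### 3.2 Algorithm Description

The upper bound in (1) needs only known ingredients: the step of [1], the recursive estimator of [5, 6], and a second reference point as in [7]. Set

$$
b_0=\min\{N,\lceil144\sigma^2/\epsilon^2\rceil\},\qquad b_1=\lceil144L^2R^2/\epsilon^2\rceil,\qquad S=\big\lceil\sqrt{\min\{b_0,b_1\}}\big\rceil .
$$

Let $\mathrm{Est}(x)$ be the full gradient if $b_0=N$, and otherwise the mean of $b_0$ sampled gradients. Let $\mathrm{Diff}_b(x,y)$ be the mean of $\nabla f_i(x)-\nabla f_i(y)$ over $b$ sampled indices. All samples are fresh, independent and uniform.

**Algorithm 1.** Input: a bound $K_H\ge0$ on the Hessian approximations.

1. Set $\alpha=1/(2L+4K_H)$, $K=\lceil120\Gamma/(\alpha S\epsilon^2)\rceil$, $x_{0,0}=0$ and $g^\circ=\mathrm{Est}(0)$.
2. For $k=0,\dots,K-1$:
   - If $b_0\le b_1$, set $\bar g_{k,0}=\mathrm{Est}(x_{k,0})$. Otherwise set $\bar g_{k,0}=g^\circ+\mathrm{Diff}_{b_1}(x_{k,0},0)$.
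   - For $s=0,\dots,S-1$:
     - If $s\ge1$, set $\bar g_{k,s}=\bar g_{k,s-1}+\mathrm{Diff}_S(x_{k,s},x_{k,s-1})$.
     - Set $\Delta_{k,s}=\alpha\|\bar g_{k,s}\|$ and choose any symmetric $H_{k,s}$ with $\|H_{k,s}\|\le K_H$.
     - Set $x_{k,s+1}=x_{k,s}+u$ for any $u$ with $\|u\|\le\Delta_{k,s}$ and
     $$\bar g_{k,s}^Tu+\tfrac12u^TH_{k,s}u\le-\|\bar g_{k,s}\|\Delta_{k,s}+\tfrac12\|H_{k,s}\|\Delta_{k,s}^2 .$$
   - Set $x_{k+1,0}=x_{k,S}$ if $\|x_{k,S}\|\le R$, and $x_{k+1,0}=0$ otherwise.
3. Output a uniformly random $x_{k,s}$ with $k<K$ and $s<S$.

## 4 Assumptions

Fix an integer $p\ge1$. Let $\mathcal F_p$ be the class of finite sums that satisfy the following four assumptions.

**Assumption 4.1.** The initial gap satisfies $f(0)-\inf f\le\Gamma$.

**Assumption 4.2.** For every $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$. The value $\sigma=\infty$ is allowed.

**Assumption 4.3.** The $p$th derivative of every $f_i$ is $L$-Lipschitz.

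**Assumption 4.4.** Every $x$ with $f(x)\le f(0)$ has $\|x\|\le R$.

We work in the range

$$
\Gamma\le LR^{p+1},\qquad \epsilon\le\sigma,\qquad \epsilon^{p+1}\le c_pL\Gamma^p,\tag{2}
$$

where $c_p>0$ is sufficiently small. For $p=1$ the first inequality loses nothing, because a minimizer within distance $R$ forces $f(0)-\inf f\le LR^2/2$. Define the effective number of components

$$
n_\epsilon=\min\{N,\ \sigma^2/\epsilon^2,\ (LR^p/\epsilon)^2\}.
$$

## 5 Complexity Analysis

We first bound the cost of Algorithm 1, then construct the folding map, and finally apply it to a hard instance.

Norms are Euclidean or induced multilinear norms. The constant $C$ depends only on $p$ and may change from line to line. When $D^ph$ is merely Lipschitz, $\|D^{p+1}h\|_\infty$ means its Lipschitz constant.

Fix a nondecreasing $C^\infty$ function $\eta$ that vanishes on $(-\infty,0]$ and satisfies $\eta(t)+\eta(1-t)=1$ and $\eta'\le3/2$. Write

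$$
\eta_{a,b}(t)=\eta\Big(\frac{t-a}{b-a}\Big),\qquad \omega(x)=\sqrt{1+\|x\|^2}-1 .
$$

Every derivative of $\omega$ of positive order is bounded independently of the dimension, and $\|\nabla\omega\|\le1$.

### 5.1 Trust-Region Step Properties

**Lemma 5.1 (Upper Bound).** *On $\mathcal F_1$, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $2/3$, using*

$$
O\big(\min\{N,\sigma^2/\epsilon^2\}+\sqrt{n_\epsilon}\,(L+K_H)\Gamma/\epsilon^2\big)
$$

*component gradients.*

*Proof.* Put $e_{k,s}=\bar g_{k,s}-\nabla f(x_{k,s})$, and drop the indices for one step. Smoothness and the condition on $u$ give

$$
f(x+u)-f(x)\le-\alpha\|\bar g\|^2+\tfrac12(L+2K_H)\alpha^2\|\bar g\|^2+\alpha\|e\|\|\bar g\|
\le-\tfrac\alpha4\|\bar g\|^2+\tfrac\alpha2\|e\|^2 .
$$

A reset to the origin decreases $f$, by Assumption 4.4. Hence the sums $A=\sum_{k,s}\mathbb E\|\bar g_{k,s}\|^2$ and $E=\sum_{k,s}\mathbb E\|e_{k,s}\|^2$ satisfy $A\le4\Gamma/\alpha+2E$.

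Given the past, $\mathrm{Diff}_b(x,y)$ is unbiased with variance at most $L^2\|x-y\|^2/b$. Since $\|x_{k,0}\|\le R$, we have $\mathbb E\|e_{k,0}\|^2\le\epsilon^2/72$, and so

$$
\mathbb E\|e_{k,s}\|^2\le\frac{\epsilon^2}{72}+\frac{L^2\alpha^2}{S}\sum_{j<s}\mathbb E\|\bar g_{k,j}\|^2 .
$$

Thus $E\le KS\epsilon^2/72+A/4$, which gives $A\le8\Gamma/\alpha+KS\epsilon^2/18$. The output $x$ therefore satisfies

$$
\mathbb E\|\nabla f(x)\|^2\le\frac{2A+2E}{KS}\le\frac{20\Gamma}{\alpha KS}+\frac{\epsilon^2}{6}\le\frac{\epsilon^2}{3}.
$$

Markov's inequality gives the success probability. The cost is at most $b_0+4S^2K$, which has the stated order. ∎

### 5.2 Embedding Properties

The next lemma winds an arbitrarily large ball into the unit sphere, with bounded curvature and no near self-intersections.

**Lemma 5.2 (Embedding).** *Let $\bar R\ge1$ and $0<\tau\le1/800$. There are $m\le(Cd\bar R/\tau)^C$ and a $C^\infty$ map $\phi:\mathbb R^d\to\mathbb R^{2m}$, with $\|\phi\|\equiv1$ and Jacobian $J$, such that:*

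*(a) $\frac12I\preceq J^TJ\preceq2I$, $\|D^2\phi\|\le2$, and $\|D^q\phi\|\le C$ for $q\le p+2$.*

*(b) If $\|x\|,\|y\|\le\bar R$ and $\|\phi(x)-\phi(y)\|\le1/20$, then $\|x-y\|\le1/10$.*

*(c) If $\|x\|\le\bar R$, then $\|J(x)^T\phi(0)+e^{-\|x\|^2/2}x\|\le\tau$.*

*Proof.* Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_m\in\mathbb R^d$ and set

$$
\phi(x)=\frac1{\sqrt m}\big(\cos\langle\xi_j,x\rangle,\ \sin\langle\xi_j,x\rangle\big)_{j\le m},\qquad \kappa(u)=\frac1m\sum_j\cos\langle\xi_j,u\rangle .
$$

Then $\langle\phi(x),\phi(y)\rangle=\kappa(x-y)$, $J(x)^T\phi(0)=\nabla\kappa(x)$ and $\mathbb E\kappa(u)=e^{-\|u\|^2/2}$.

With $M_q=\frac1m\sum_j\xi_j^{\otimes2q}$,

$$
\|D^q\phi(x)[v_1,\dots,v_q]\|^2=M_q[v_1,v_1,\dots,v_q,v_q].
$$

For unit vectors, the mean of the right side is $1$ when $q=1$. In general it is at most $(2q-1)!!$, by Hölder's inequality. In Frobenius norm, $\mathbb E\|M_q-\mathbb EM_q\|_F^2\le Cd^{2q}/m$ for $q\le p+2$.

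The contraction principle [21, Theorem 4.12] states that, for independent random signs $\varepsilon_j$, a bounded set $\mathcal A\subset\mathbb R^m$, and 1-Lipschitz functions $\gamma_j$ vanishing at zero,

$$
\mathbb E\sup_{t\in\mathcal A}\Big|\sum_j\varepsilon_j\gamma_j(t_j)\Big|\le2\,\mathbb E\sup_{t\in\mathcal A}\Big|\sum_j\varepsilon_jt_j\Big| .
$$

Fix a coordinate $l$. Symmetrize, and apply this with $t_j=\xi_{j,l}\langle\xi_j,u\rangle$ and $\gamma_j(t)=\xi_{j,l}\sin(t/\xi_{j,l})$. The result is

$$
\mathbb E\sup_{\|u\|\le2\bar R}|\partial_l\kappa(u)-\mathbb E\partial_l\kappa(u)|\le8\bar R\sqrt{(d+2)/m}.
$$

By Markov's inequality, for some $m$ of the stated size there is a realization with

$$
\max_{q\le p+2}\|M_q-\mathbb EM_q\|_F\le\frac12,\qquad
\sup_{\|u\|\le2\bar R}\|\nabla\kappa(u)-\mathbb E\nabla\kappa(u)\|\le\frac{\tau}{2\bar R}.
$$

These bounds give (a) and (c). Integrating the second from the origin gives $|\kappa(u)-e^{-\|u\|^2/2}|\le\tau$ for $\|u\|\le2\bar R$. Under the hypothesis of (b), therefore, $1-e^{-\|x-y\|^2/2}\le1/800+\tau\le1/400$. This forces $\|x-y\|\le1/10$. ∎

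Put $r=1/40$ and $z_0=\phi(0)$, and define the tube

$$
U=\{\phi(x)+\nu:\ \|x\|<\bar R,\ J(x)^T\nu=0,\ \|\nu\|<r\}.
$$

**Lemma 5.3 (Tube Coordinates).** *The set $U$ is open and contains $\{z:\|z-z_0\|<r\}$. Each $z\in U$ determines $x=\pi(z)$ and $\nu=\nu(z)$ uniquely. Both maps are $C^\infty$, and their derivatives of orders $1,\dots,p+1$ are bounded by $C$. At every $z\in U$:*

*(a) $\|D\pi\|\le5$, $D\pi\,\nu=0$ and $\nabla\|\nu\|^2=2\nu$.*

*(b) Each $v\in\mathbb R^d$ has a lift $\hat v$ with $D\pi\,\hat v=v$, $\langle\nu,\hat v\rangle=0$ and $\|\hat v\|\le2\|v\|$. If $x\ne0$ and $v=x/\|x\|$, this lift satisfies $\langle z-z_0,\hat v\rangle\ge-2\tau$.*

*(c) $\|z-z_0\|\ge\min\{r,\|x\|/9\}$.*

*Proof.* Write $z=\phi(x)+\nu$ as in the definition of $U$, and let $e(u)=\frac12\|\phi(u)-z\|^2$. Then $\nabla e(x)=0$.

Suppose $\|y\|\le\bar R$ and $\|z-\phi(y)\|<r$. Lemma 5.2(b) gives $\|x-y\|\le1/10$. On the segment from $x$ to $y$ we have $\|\phi(u)-z\|\le r+\sqrt2/10<1/6$, so $\nabla^2e\succeq(\frac12-\frac13)I$ there. Consequently

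$$
\|x-y\|\le6\,\|J(y)^T(z-\phi(y))\| .
$$

This proves uniqueness. Taking $y=0$ proves (c), since $6\sqrt2<9$.

Next let $z$ be any point with $\|z-z_0\|<r$. A minimizer of $e$ over $\|u\|\le\bar R$ has norm at most $1/10$, by Lemma 5.2(b). It is therefore a critical point, and $z\in U$.

For $z\in U$, put $\Sigma=J(x)^TJ(x)$ and $G=\nabla^2e(x)=\Sigma-\langle\nu,D^2\phi(x)\rangle$. Then $\|G-\Sigma\|\le1/20$, so $\|G^{-1}\|\le3$ and $\|\Sigma^{-1}G-I\|\le1/10$. The implicit function theorem shows that $U$ is open and that $\pi$ is smooth, with

$$
D\pi=G^{-1}J^T .
$$

Differentiating this identity up to $p$ more times gives products of $G^{-1}$, $\nu$ and derivatives of $\phi$ of order at most $p+2$. This proves the derivative bounds for $\pi$, and hence for $\nu=z-\phi(\pi(z))$. Part (a) follows from $J^T\nu=0$ and $D\nu=I-J\,D\pi$.

For (b), take $\hat v=J\Sigma^{-1}Gv$. The first three claims are immediate. Since $\|\phi\|\equiv1$, we have $J^T\phi(x)=0$ and thus $J^Tz=0$. For $v=x/\|x\|$, Lemma 5.2(c) now gives

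$$
\langle z-z_0,\hat v\rangle=-\langle J^T\phi(0),\Sigma^{-1}Gv\rangle\ge e^{-\|x\|^2/2}\langle x,\Sigma^{-1}Gv\rangle-1.1\tau\ge-2\tau .\qquad∎
$$

### 5.3 Folding Properties

We dig a trench along the embedded ball in a quadratic bowl and place the objective on its floor. The danger is a new stationary point on the rim, where the bowl and the wall of the trench pull in opposite directions. A slight tilt of the trench toward the starting point prevents this.

**Theorem 5.4 (Folding).** *Let $d\ge1$ and $0<\delta\le1$. There are $d'\le(Cd/\delta)^C$, smooth functions $Q:\mathbb R^{d'}\to[0,\infty)$ and $w:\mathbb R^{d'}\to[0,1]$, and a smooth map $\pi$ from a neighborhood of $\operatorname{supp}w$ to $\mathbb R^d$, such that the affine operator*

$$
\mathcal Tf=Q+w\cdot(f\circ\pi)
$$

*has the following properties.*

*(i) $\mathcal Tf(0)=f(0)$, and $\mathcal Tf(z)=12+\frac12\|z\|^2$ whenever $\|z\|\ge3$.*

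*(ii) $\|D^qQ\|_\infty\le C$ for $2\le q\le p+1$. For every $h$ and $0\le q\le p+1$,*

$$
\|D^q(w\cdot h\circ\pi)\|_\infty\le C\max_{0\le j\le q}\|D^jh\|_\infty .
$$

*(iii) Let $f\in C^1(\mathbb R^d)$ satisfy $|f|\le1$, and put $F=\mathcal Tf$. Suppose $\|\nabla F(z)\|\le c_0\delta$, where $c_0>0$ is an absolute constant. Suppose also that at least one of the following holds:*

- *(A) $F(z)\le F(0)$;*
- *(B) $\langle\nabla f(u),u\rangle\ge-1$ for all $u\in\mathbb R^d$.*

*Then $w(z)=1$, and $x=\pi(z)$ satisfies*

$$
f(x)\le F(z),\qquad\|\nabla f(x)+\delta\nabla\omega(x)\|\le\delta/2 .\tag{3}
$$

*In particular, $\|\nabla f(x)\|\le3\delta/2$.*

The maps $Q$, $w$ and $\pi$ do not depend on $f$. The value and first $q$ derivatives of $\mathcal Tf$ at a point can therefore be computed from the value and first $q$ derivatives of $f$ at one point.

*Proof.* **Construction.** Apply Lemmas 5.2 and 5.3 with $\bar R=18/\delta$ and with $\tau$ a small absolute multiple of $\delta$, fixed below. We build the functions around $z_0$ and translate $z_0$ to the origin at the end.

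Let $\psi(t)=\int_{-\infty}^t\eta_{-1,1}$. Then $\psi(t)=0$ for $t\le-1$, $\psi(t)=t$ for $t\ge1$, and $\psi(t)\le\max\{t,0\}+1$ for all $t$. Let $\zeta=1-\eta_{8,11}$, so that $|\zeta'|\le1/2$. Put $B(z)=12+\frac12\|z-z_0\|^2$. On $U$ define

$$
V=\frac{17\|\nu\|^2}{r^2}+\delta\,\omega\circ\pi,\qquad Q=B-\psi(B-V),\qquad w=\zeta(V).
$$

Off $U$ set $Q=B$ and $w=0$.

On $U$ we have $\|z-z_0\|\le2+r$, so $12\le B\le15$. Hence $Q=B$ and $w=0$ wherever $V>16$. The set $\{V\le16\}$ is the image under $(x,\nu)\mapsto\phi(x)+\nu$ of the compact set

$$
\{(x,\nu):\ J(x)^T\nu=0,\ 17\|\nu\|^2/r^2+\delta\omega(x)\le16\}.
$$

On this set $\|\nu\|<r$ and $\|x\|\le17/\delta<\bar R$. So $\{V\le16\}$ is a compact subset of $U$, and $Q$ and $w$ are smooth everywhere.

We have $Q=V$ on $\{V\le11\}$. At all other points of $U$, $Q\ge\min\{B,V\}-1\ge10$, and off $U$, $Q\ge12$. Since $V(z_0)=0$ and $\pi(z_0)=0$, this proves $Q\ge0$ and (i). Lemma 5.3 and the product and chain rules give (ii).

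For (iii), we record what Lemma 5.3 gives at a point $z\in U$ with $x=\pi(z)$:

$$
\begin{aligned}
\langle\nabla V,\nu\rangle&=34\|\nu\|^2/r^2, &\qquad \langle\nabla(f\circ\pi),\nu\rangle&=0,\\
\langle\nabla V,\hat v\rangle&=\delta\langle\nabla\omega(x),v\rangle, &\qquad \langle\nabla(f\circ\pi),\hat v\rangle&=\langle\nabla f(x),v\rangle .
\end{aligned}\tag{4}
$$

**The floor: $V\le8$.** Here $F$ has the same value and gradient as $V+f\circ\pi$. Thus $f(x)\le F(z)$, and (4) gives $\|\nabla f(x)+\delta\nabla\omega(x)\|\le2\|\nabla F(z)\|$. This proves (3) when $c_0\le1/4$.

Condition (A) implies $Q(z)\le2$, so $z$ lies on the floor. It remains to show that, under (B), the gradient norm at every other point is at least an absolute multiple of $\delta$.

**The exterior: $z\notin U$.** Here $\|\nabla F(z)\|=\|z-z_0\|\ge r$.

**The wall: $8<V\le11$.** Here

$$
\nabla F=\big(1+\zeta'(V)f(x)\big)\nabla V+\zeta(V)\nabla(f\circ\pi),
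$$

and the first coefficient is at least $1/2$. If $17\|\nu\|^2/r^2\ge4$, testing against $\nu/\|\nu\|$ gives $\|\nabla F\|\ge17\|\nu\|/r^2\ge1$.

Otherwise $\|x\|\ge\omega(x)>4/\delta$. For $v=x/\|x\|$, (4) and (B) then give

$$
\langle\nabla F,\hat v\rangle\ge\frac\delta2\cdot\frac{\|x\|}{\sqrt{1+\|x\|^2}}-\frac1{\|x\|}\ge\frac\delta5 .
$$

Hence $\|\nabla F\|\ge\delta/10$.

**The rim: $z\in U$ and $V>11$.** Here

$$
\nabla F=\mu\nabla V+(1-\mu)(z-z_0),\qquad \mu=\psi'(B-V)\in[0,1].
$$

Suppose first that $\|x\|\le r/4$. Then $17\|\nu\|^2/r^2>10$, so $\|\nu\|>3r/4$. The component of $\nabla V$ along $\nu$ is at least $1$. The component of $z-z_0$ along $\nu$ is at least $\|\nu\|-\sqrt2\|x\|\ge r/3$. Therefore $\|\nabla F\|\ge r/3$.

Suppose now that $\|x\|>r/4$. Lemma 5.3 gives $\|z-z_0\|\ge r/36$ and $\|\nabla V\|\le34/r+5$. So there is an absolute $\mu_0\in(0,1)$ such that $\|\nabla F\|\ge r/72$ whenever $\mu\le\mu_0$.

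Fix $\tau=\mu_0r\delta/32$, which is below $1/800$. If $\mu>\mu_0$, then for $v=x/\|x\|$, (4) and Lemma 5.3(b) give

$$
\langle\nabla F,\hat v\rangle\ge\mu_0r\delta/8-2\tau=\mu_0r\delta/16 .
$$

A sufficiently small absolute $c_0$ thus excludes the exterior, the wall and the rim. This proves (iii). ∎

The first consequence needs no hard instance. Let $\mathcal G_p$ consist of all functions, in all dimensions, with $f(0)-\inf f\le1$ and with 1-Lipschitz derivatives of orders $1,\dots,p$. Let $\mathcal G_p^\circ$ be the subclass for which $\{f\le f(0)\}$ lies in the unit ball.

**Theorem 5.5 (Removal of Compactness).** *Fix $1\le q\le p$ and an oracle that returns the value and the first $q$ derivatives. Let $\mathsf T(\epsilon)$ and $\mathsf T^\circ(\epsilon)$ be the query complexities, on $\mathcal G_p$ and $\mathcal G_p^\circ$, of finding $x$ with $\|\nabla f(x)\|\le\epsilon$ and $f(x)\le f(0)$. For deterministic algorithms, and likewise for randomized ones,*

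$$
\mathsf T^\circ(\epsilon)\le\mathsf T(\epsilon)\le\mathsf T^\circ(\epsilon/C)\qquad(0<\epsilon\le1).
$$

*Proof.* The first inequality follows from $\mathcal G_p^\circ\subset\mathcal G_p$. For the second, let $f\in\mathcal G_p$ and set

$$
\vartheta(t)=\int_0^t(1-\eta_{1,2}),\qquad\tilde f=\tfrac12\,\vartheta\big(f-f(0)\big).
$$

Then $-1/2\le\tilde f\le1$, and $\tilde f$ is constant where $f\ge f(0)+2$. Where $f\le f(0)+2$, smoothness gives $\|\nabla f\|^2\le2(f-\inf f)\le6$. Hence the derivatives of $\tilde f$ up to order $p+1$ are bounded by $C$.

Let $F=\mathcal T\tilde f$ with $\delta=\epsilon/3$. Then $F(0)=0$ and $F\ge-1/2$. By Theorem 5.4(i) and (ii), the function $F(3\,\cdot)/C'$ belongs to $\mathcal G_p^\circ$ for some $C'$ depending only on $p$. Each query to it costs at most one query to $f$.

Solving this problem to accuracy $c_0\epsilon/C'$ yields $z$ with $\|\nabla F(z)\|\le c_0\delta$ and $F(z)\le0$. By Theorem 5.4(iii) under (A), $x=\pi(z)$ satisfies $\tilde f(x)\le0$. Thus $f(x)\le f(0)$ and $\|\nabla f(x)\|=2\|\nabla\tilde f(x)\|\le\epsilon$. ∎

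Every dimension-free lower bound for these classes and oracles therefore holds for this task in the unit ball. The case $(p,q)=(2,1)$ is the setting of the $\epsilon^{-7/4}$ rate in [14]. The reduction counts queries only; we do not claim that $\pi$ can be computed efficiently.

### 5.4 Hard Instance Properties

For finite sums we use condition (B), so nothing is required of the objective value at the output. We need a hard instance whose components stay uniformly close to their mean. The one below combines the chain of [10], the smoothed progress indicator of [11], and the device of spreading each hidden direction over many components [12, 22]. We claim no novelty for that mechanism.

Fix integers $T\ge1$ and $1\le n\le N$, and let $d_0=n+\lceil128\log(10nT^2)\rceil$. Independently for each $t\le T$, draw a uniformly random orthonormal frame $v_{t,1},\dots,v_{t,n}$ in $\mathbb R^{d_0}$. Split the $N$ indices into $n$ groups of sizes $N_j\ge N/(2n)$. For $i$ in group $j$, put

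$$
u_{t,i}=\frac{N}{N_j\sqrt n}\,v_{t,j},\qquad u_t=\frac1N\sum_iu_{t,i}=\frac1{\sqrt n}\sum_jv_{t,j}.
$$

Then $\|u_t\|=1$ and $\|u_{t,i}\|\le2\sqrt n$.

For $y=(y_1,\dots,y_T)\in(\mathbb R^{d_0})^T$, define

$$
\rho(y_t)=\frac{y_t}{\sqrt{1+\|y_t\|^2}},\qquad a_0=1,\qquad a_t=\langle u_t,\rho(y_t)\rangle .
$$

With $\Psi=\eta_{1/2,3/4}$, $\Lambda=\eta_{1/4,3/8}$ and $\Theta_t=1-\eta\big(\sum_{l\ge t}\Lambda(a_l)^2\big)$, set

$$
\Phi=-128\sum_{t=1}^T\Psi(a_{t-1})(1+a_t),
$$

$$
\Phi_i=\Phi-128\sum_{t=1}^T\Psi(a_{t-1})\,\Theta_t\,\langle u_{t,i}-u_t,\rho(y_t)\rangle .
$$

The mean of the $\Phi_i$ is $\Phi$. If $n=1$, they all equal $\Phi$.

**Lemma 5.6 (Chain Bounds).**

*(a) We have $-256T\le\Phi\le0$, $\|\nabla\Phi\|\le C\sqrt T$, and $\|D^q\Phi\|\le C$ for $2\le q\le p+1$. Also, $\|D^q(\Phi_i-\Phi)\|\le C\sqrt n$ for $0\le q\le p+1$.*

*(b) If $a_T<3/4$, then $\|y+\nabla\Phi(y)\|\ge1$.*

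*(c) If an algorithm makes fewer than $T\lceil n/64\rceil$ queries to the $\Phi_i$, its output has $a_T<1/4$ with probability at least $9/10$.*

*Proof.* (a) The odd-numbered terms of $\Phi$ depend on disjoint blocks of variables, as do the even-numbered terms. For $q\ge2$, a block-diagonal $q$-linear form has norm at most the largest block norm, by Cauchy–Schwarz. This gives the bounds on $\Phi$.

The same argument bounds the higher derivatives of $Z=\sum_{l\ge t}\Lambda(a_l)^2$, and $\|\nabla Z\|\le C\sqrt Z$. Since $\Theta_t=0$ for $Z\ge1$, the derivatives of $\Theta_t$ are bounded by $C$.

The $t$th term of $\Phi_i-\Phi$ is supported in

$$
\{a_{t-1}\ge1/2,\ \ a_l\le3/8\text{ for all }l\ge t\}.
$$

These closed sets are pairwise disjoint, so at most one term contributes at any point. This gives the last bound.

(b) Let $t$ be the first index with $a_t<3/4$. Then $\Psi(a_{t-1})=1$. Since $\Psi'\ge0$ and every $1+a_l\ge0$, the $t$th block of $y+\nabla\Phi$ is

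$$
y_t-\beta\,D\rho(y_t)u_t\qquad\text{with }\beta\ge128 .
$$

Put $\ell=\sqrt{1+\|y_t\|^2}$. The matrix $D\rho(y_t)$ has eigenvalue $\ell^{-3}$ along $y_t$ and $\ell^{-1}$ on the orthogonal complement. If $\|y_t\|\le3$, the block has norm at least $128\cdot10^{-3/2}-3>1$.

If $\|y_t\|>3$, then $\gamma=\langle u_t,y_t\rangle/\|y_t\|<4/5$. When $\gamma\le0$ or $\beta/\ell\le2$, the component along $y_t$ is $\|y_t\|-\beta\gamma\ell^{-3}>1$. Otherwise the orthogonal component has norm $(\beta/\ell)\sqrt{1-\gamma^2}>1$.

(c) Fix the algorithm's random seed and count its output as one more query. After padding, divide the queries into $T$ phases of length $\lceil n/64\rceil$.

Consider a modified run in which, during phase $t$, the oracle replaces $\Psi(a_l)$ and $\Lambda(a_l)$ by zero for all $l\ge t$. The terms of $\Phi_i$ with index above $t$ then vanish. The terms with index $t$ sum to

$$
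-128\,\Psi(a_{t-1})\big(1+\langle u_{t,i},\rho(y_t)\rangle\big).
$$

Each answer thus depends only on frames $1,\dots,t-1$ and on one vector of frame $t$.

A query in phase $t$ is therefore determined by the earlier frames and fewer than $n/64$ adaptively selected vectors of frame $t$. Given these, the rest of frame $t$ is a uniform frame in the orthogonal complement of the selected vectors, and later frames are uniform. So for $l\ge t$, the vector $u_l$ is the sum of a known vector of norm below $1/8$ and a random vector of norm at most $1$. The direction of the latter is uniform in a subspace of dimension at least $d_0-n$.

A uniform unit vector in $\mathbb R^k$ has inner product at least $a>0$ with a given unit vector with probability at most $e^{-ka^2/2}$. Since $\|\rho\|\le1$,

$$
\Pr(a_l\ge1/4)\le e^{-(d_0-n)/128}.
$$

There are at most $nT^2$ pairs of a query and an index $l$. So with probability at least $9/10$, every query in each phase $t$ has $a_l<1/4$ for all $l\ge t$. On this event the modified and true functions agree near every query, and the two runs coincide. ∎

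**Theorem 5.7 (Complexity on Compact Sets).** *In the range (2), the complexity of $\mathcal F_p$ is at least*

$$
\frac1C\left(\min\Big\{N,\frac{\sigma^2}{\epsilon^2}\Big\}+n_\epsilon^{\,1-\frac1{2p}}\,\frac{L^{1/p}\,\Gamma}{\epsilon^{(p+1)/p}}\right).\tag{5}
$$

*The hard instances are $C^\infty$, and their dimension is polynomial in $LR^p/\epsilon$. For $p=1$, the complexity is (1), and Algorithm 1 attains it whenever $K_H=O(L)$.*

*Proof.* By Theorem 5.4(ii), there is $C_*\ge1$ such that $\|D^{p+1}\mathcal Th\|_\infty\le C_*$ whenever $h$ and its derivatives up to order $p+1$ are bounded by $1$. Both (2) and (5) are invariant under rescaling of variables and values. We may thus assume $R=3$ and $L=C_*$. Then $\Gamma\le C$, and $\epsilon$ is below any prescribed constant once $c_p$ is small. It suffices to prove the two terms of (5) separately.

**Step 1: the first term.** Let $n_0=\max\{1,\lfloor\min\{N,\sigma^2/(8\epsilon^2)\}\rfloor\}$. Split the indices into $n_0$ groups of sizes $N_j\ge N/(2n_0)$, and choose a group $j$ and a sign uniformly at random. On $\mathbb R$, set $f_i(x)=x^2/2\pm2\epsilon(N/N_j)x$ in that group and $f_i(x)=x^2/2$ elsewhere.

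The mean is $x^2/2\pm2\epsilon x$. Its gap is $2\epsilon^2\le\Gamma$ and its sublevel radius is $4\epsilon\le R$. The variance is zero if $n_0=1$, and at most $8n_0\epsilon^2\le\sigma^2$ otherwise.

The two signs have no $\epsilon$-stationary point in common. Fewer than $n_0/3$ queries meet the chosen group with probability below $1/3$, and so succeed with probability below $2/3$.

**Step 2: parameters for the second term.** Choose a large constant $C_1$ and then small constants $c_1,c_2$, all depending only on $p$. Put

$$
\delta=\epsilon/c_0,\qquad n=\max\{1,\lfloor c_1n_\epsilon\rfloor\},\qquad\lambda=(2C_1\delta\sqrt n)^{-1/p},
$$

$$
P=\sqrt n\,\lambda^{p+1},\qquad T=\lfloor c_2\Gamma P\rfloor .
$$

For small $c_1$, $c_2$ and $c_p$ we have

$$
\delta\le1\le\lambda,\qquad P\ge\max\{T,\lambda^2,\lambda\sqrt n\},\qquad\frac{\lambda}{C_1P}=2\delta .\tag{6}
$$

The second term of (5) has the same order as $n\Gamma P$. If $T=0$, it is $O(n)$ and Step 1 covers it. Assume $T\ge1$, so that it has order $nT$.

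**Step 3: a bounded instance.** Take the chain with these values of $n$ and $T$. By Lemma 5.6(a) and $T\le P$, there is an absolute $M\ge1$ with

$$
\|\nabla\Phi\|+\tfrac32|\Phi|/\sqrt P\le M\sqrt P .
$$

Let $\chi=1-\eta_{M,M+1}$ and $\theta(u)=\int_0^ut\,(1-\eta_{M+1,M+2}(t))\,dt$. Define

$$
h_i(y)=P\,\theta\big(\|y\|/\sqrt P\big)+\chi\big(\|y\|/\sqrt P\big)\,\Phi_i(y),\qquad h=\frac1N\sum_ih_i .
$$

The first summand is radially nondecreasing and equals $\|y\|^2/2$ for $\|y\|\le(M+1)\sqrt P$. The second summand of $h$ vanishes beyond that radius and has gradient norm at most $M\sqrt P$. Hence

$$
\langle\nabla h(y),y\rangle\ge-M^2P\ \text{ everywhere},\qquad\langle\nabla h(y),y\rangle\ge0\ \text{ if }\|y\|\ge M\sqrt P .\tag{7}
$$

The $q$th derivative of $\chi(\|y\|/\sqrt P)$ is $O(P^{-q/2})$. Lemma 5.6(a) and (6) therefore give

$$
|h_i|\le CP,\qquad\|\nabla h_i\|\le C(\sqrt P+\sqrt n),\qquad\|D^qh_i\|\le C\sqrt n\quad(2\le q\le p+1),
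$$

as well as $|h_i-h|+\|\nabla h_i-\nabla h\|\le C\sqrt n$. These constants do not depend on $C_1$.

Set $f_i(x)=h_i(\lambda x)/(C_1P)$. For large $C_1$, (6) shows that every $f_i$ and its derivatives up to order $p+1$ are bounded by $1$. By (7), their mean $f$ satisfies condition (B) once $C_1\ge M^2$.

**Step 4: folding.** Let $F_i=\mathcal Tf_i$. Their mean is $F=\mathcal Tf$, because $\mathcal T$ is affine. The four assumptions hold as follows.

- Assumption 4.1: $F(0)\le0$ and $F\ge-256T/(C_1P)\ge-\Gamma$.
- Assumption 4.2: the variance is zero if $n=1$. Otherwise Theorem 5.4(ii), applied to $f_i-f$, gives $\|\nabla F_i-\nabla F\|\le C\sqrt n\,\delta\le\sigma$ for small $c_1$.
- Assumption 4.3 holds by the choice of $C_*$.
- Assumption 4.4 holds by Theorem 5.4(i).

**Step 5: recovering the end of the chain.** Suppose $\|\nabla F(z)\|\le\epsilon=c_0\delta$. Then $x=\pi(z)$ satisfies (3). Put $y=\lambda x$.

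If $\|y\|\ge M\sqrt P$, then $\|x\|\ge1$ by (6). By (7), the radial component of $\nabla f(x)+\delta\nabla\omega(x)$ is then at least $\delta/\sqrt2$, contradicting (3). So $\|y\|<M\sqrt P$, and

$$
2\delta\,\|y+\nabla\Phi(y)\|=\|\nabla f(x)\|\le3\delta/2 .
$$

Lemma 5.6(b) gives $a_T\ge3/4$.

Each query to $F_i$ can be answered with at most one query to $\Phi_i$. By Lemma 5.6(c), an algorithm with fewer than $nT/64$ queries succeeds with probability at most $1/10$, averaged over the frames. The same bound then holds for some fixed choice of frames. This proves (5).

The numbers $n$, $T$ and $1/\delta$ are polynomial in $1/\epsilon$, and so is the dimension given by Theorem 5.4. For $p=1$, Lemma 5.1 supplies the matching upper bound. ∎

For $N=1$, the bound (5) matches the upper bound of [8] for every $p$. For $p=1$ and $N\ge\sigma^2/\epsilon^2$, it gives the stochastic lower bound $\Omega(\min\{\sigma,LR\}\,L\Gamma\epsilon^{-3})$.

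**Remark 5.8 (Other Forms of Compactness).** Outside the ball of radius $R$, all the $F_i$ equal one known quadratic, so queries there reveal nothing. The lower bound therefore remains meaningful when the iterates are confined to the ball, as in Assumption 4.4 of [1].

The instances also remain hard under any closed convex constraint containing the ball, with stationarity measured by the distance from $-\nabla F$ to the normal cone. At a boundary point $z$, the feasible direction $-z/\|z\|$ has slope $-\|z\|\le-3$ in the units of the proof. So the constraint creates no new approximate stationary points.
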